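\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\XX}{\mathcal X}
\newcommand{\DD}{\mathcal D}
\newcommand{\xx}{\mathbf x}
\newcommand{\Exp}{\mathbb E}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Infeasibility of Universal ML Backdoor Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pichler et al.\ proved a no-free-lunch theorem for backdoor detection: to
recognize arbitrary backdoors, a detector needs a training set that grows at
least like the square root of the alphabet size. We give a short proof with the
same constants. It rests on one computation. If the backdoor is uniform on a
random subset of the alphabet, then multiplying out the likelihood shows that
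every dataset keeps a fixed fraction of its clean probability. No coupling,
collision event or conditioning is needed. For large alphabets and poisoning rate
$\gamma$, the same expansion improves the bound by a factor of $\sqrt2/\gamma$. We
also settle the boundary case of disjoint supports, where the original statement
needs a correction.
\end{abstract}

\section{\uppercase{Introduction}}

Machine Learning (ML) models are often trained on data that their users do not
control. An attacker who replaces part of this data can implant a
\emph{backdoor}, which makes the model misbehave on inputs of the attacker's
choice~\cite{Gu}. A defender would like one detector that works against all such
attacks.

Pichler, Romanelli, Manivannan, Krishnamurthy, Khorrami and Garg~\cite{Pichler}
formulated this goal as a hypothesis test. Their main theorem rules it out for
infinite alphabets and gives an explicit lower bound on the training set size for
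finite ones. Their proof builds a poisoned dataset from a random pool of symbols,
a clean dataset, a vector of coin flips and a vector of indices into the pool. It
then conditions in two ways. Given the pool, the data come from a valid attack.
Given that no index repeats, the data are clean. A birthday estimate connects the
two descriptions.

How much of this construction does the theorem need? We show that it is enough to
write down the probability of one fixed dataset and bound it from below.

\medskip\noindent\textbf{Contributions.}
\begin{enumerate}
\item \emph{A direct proof:} We derive \cite[Theorem~1]{Pichler} by expanding a
  product with nonnegative terms. All datasets, with or without repeated symbols,
  and all poisoning rates are handled by the same inequality. The complete proof
  is Appendix~\ref{sec:proofs}, and it uses no auxiliary result.
\item \emph{The case of disjoint supports:} The original claim for infinite
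  alphabets includes a boundary case that its proof does not cover. We show that
  the claim is false there for countable alphabets, and prove it for every
  alphabet for which it is true.
\item \emph{Dependence on the poisoning rate:} As a by-product, we obtain a
  stronger bound, which grows as the poisoned fraction shrinks.
\end{enumerate}
Random subsets and uniform lower bounds on a likelihood ratio are established
tools in goodness-of-fit testing. Section~\ref{sec:related} gives their sources
and compares our proof with the closest arguments.

\section{\uppercase{Theoretical Formulation and Results}}

\subsection{Formulating Backdoor Detection}

We use the model of \cite{Pichler}. Logarithms are natural, single points of the
alphabet $\XX$ are measurable, and $\TV(P,Q)=\sup_A|P(A)-Q(A)|$.

\medskip\noindent\textbf{Training data.}
Fix $N\ge1$ and $\gamma\in(0,1]$. Given a clean distribution $P_0$ and a backdoor
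distribution $P_b$ on $\XX$, put $P_1=(1-\gamma)P_0+\gamma P_b$. A clean dataset
is $\DD^{(0)}\sim P_0^N$, and a backdoored dataset is $\DD^{(1)}\sim P_1^N$.

\medskip\noindent\textbf{Allowed attacks.}
For a fixed $\beta\in[0,1]$, the allowed pairs form the set
\[
  \mathcal P=\{(P_0,P_b):\TV(P_0,P_b)\ge1-\beta\}.
\]

\noindent\textbf{Detectors.}
A \emph{Type~2 detector} $g(\DD,P_0)$ sees the dataset and knows $P_0$, but not
$P_b$. It may be randomized, and it outputs $0$ (clean) or $1$ (backdoored).

\begin{definition}
A Type~2 detector $g$ is \emph{$\alpha$-error} if every $(P_0,P_b)\in\mathcal P$
satisfies
\begin{equation}\label{eq:def}
  \Pr\{g(\DD^{(0)},P_0)=1\}+\Pr\{g(\DD^{(1)},P_0)=0\}\le2\alpha .
\end{equation}
\end{definition}

\begin{remark}
As observed in \cite{Pichler}, such a detector can train the model and draw clean
validation samples itself. Lower bounds for it therefore also hold for defenders
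who see only validation samples and either the trained model (Type~0) or the
dataset (Type~1).
\end{remark}

\subsection{Infeasibility of Backdoor Detection}

\subsubsection{Impossibility}

\begin{theorem}[{\cite[Theorem~1]{Pichler}}]\label{thm:main}
Let $\alpha\in(0,\frac12]$ and $L=\log\frac1{2\alpha}$, and suppose that an
$\alpha$-error Type~2 detector exists. If $|\XX|=\infty$ and $\beta>0$, then
$\alpha=\frac12$. If $|\XX|<\infty$, then
\begin{equation}\label{eq:square}
  \Big(N+\frac L2\Big)^2\ge\frac{L^2}4+(\beta|\XX|-1)L ,
\end{equation}
and hence, whenever the square root is real,
\begin{equation}\label{eq:main}
  N\ge\frac{\log2\alpha}2+
  \sqrt{\frac{(\log2\alpha)^2}4+(\beta|\XX|-1)\log\frac1{2\alpha}} .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{sec:proofs}. It takes $P_0$ uniform on $K$ symbols
and $P_b$ uniform on a random set $S$ of $m=\lfloor\beta K\rfloor$ of them. The
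probability of a dataset under attack is then a polynomial in the indicators
$\mathbf 1\{x\in S\}$, with nonnegative coefficients and degree at most $N$. For
$m>N$, replacing every indicator by the constant $(m-N)/K$ can only lower its
expectation. What remains is $(1-\gamma N/m)^N$ times the clean probability of
the dataset.

\subsubsection*{Illustrative Example}

Let $N=2$, $\gamma=1$, $K=10^6$ and $m=10^3$. Averaging over $S$ gives
\[
  \frac{\Exp\,P_1^2(x_1,x_2)}{P_0^2(x_1,x_2)}=
  \begin{cases}
    (1-1/m)/(1-1/K)\approx0.999 & \text{if }x_1\ne x_2,\\
    K/m=1000 & \text{if }x_1=x_2.
  \end{cases}
\]
The two hypotheses differ greatly on repeated symbols, which suggests treating
repetitions as a separate event. But the ratio only has to be bounded from below,
and repetitions increase it. They need no separate treatment.

\subsubsection{Disjoint Supports}

The claim for infinite alphabets is stated in \cite{Pichler} for all
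$\beta\in[0,1]$. The proof there lets $\lfloor\beta K\rfloor\to\infty$, so it
requires $\beta>0$. At $\beta=0$ the answer depends on the alphabet.

\begin{proposition}\label{prop:zero}
Let $\beta=0$. If $\XX$ carries a distribution without point masses, as
$\mathbb R^d$ does, then no Type~2 detector is $\alpha$-error with
$\alpha<\frac12$. Otherwise, and in particular for countable $\XX$, there is a
$\frac12(1-\gamma)^N$-error Type~2 detector.
\end{proposition}

The proof is in Appendix~\ref{sec:additional}.

\subsubsection{Dependence on the Poisoning Rate}

The bound \eqref{eq:main} does not involve $\gamma$. Estimating the terms of the
same expansion more closely gives the following.

\begin{proposition}\label{prop:rate}
In the setting of Theorem~\ref{thm:main} with $|\XX|<\infty$,
\[
  L\big(\lfloor\beta|\XX|\rfloor-N\big)\le\gamma^2\binom N2 .
\]
\end{proposition}

The proof is in Appendix~\ref{sec:additional}. For fixed $\alpha<\frac12$,
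$\beta>0$ and $\gamma$, the two results compare as follows when
$|\XX|\to\infty$:
\begin{itemize}
\item Theorem~\ref{thm:main} requires $N\ge(1-o(1))\sqrt{\beta|\XX|L}$.
\item Proposition~\ref{prop:rate} requires
  $N\ge(1-o(1))\,\gamma^{-1}\sqrt{2\beta|\XX|L}$.
\end{itemize}

\section{\uppercase{Related Works}}\label{sec:related}

\textbf{Collision arguments.}
The model and Theorem~\ref{thm:main} are due to Pichler et al.~\cite{Pichler}. We
keep their uniform clean distribution, the standard step of averaging over
attacks, and their final elementary estimate of a logarithm. Resampling from a
random pool, on which their proof is based, also appears in Gretton et
al.~\cite[Sec.~3.2]{Gretton}. We use it only for Proposition~\ref{prop:zero}.

The shortest related argument that we know is the birthday argument for
uniformity testing, as sketched by Diakonikolas et
al.~\cite[Sec.~1.4.3]{DGPP}. Samples from a random half of the alphabet look like
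uniform samples as long as they are all distinct. The sketch treats $\gamma=1$
and $\beta=\frac12$ up to constants, and it can be completed to a proof of
Theorem~\ref{thm:main}. To do so, one reduces general $\gamma$ to $\gamma=1$,
shows by symmetry that the two laws agree given that there is no collision, and
bounds the probability of this event under both hypotheses. We use the same
random subsets, but replace these three steps by one expansion. The only
probability we compute is that a random subset contains some given symbols.

\medskip\noindent\textbf{Likelihood ratio bounds.}
Bounding the likelihood ratio of a mixture from below, uniformly over all
observations, goes back at least to Barron~\cite{Barron} and
Paninski~\cite{Paninski}. Huang and Meyn~\cite[Sec.~III-B]{HM} describe this
method and refine it, using two-valued distributions indexed by a random subset,
to obtain asymptotic error exponents. The same principle is used in cryptography,
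for example by Bernstein~\cite{Bernstein}. We claim neither the principle nor the
family of alternatives. Our observation is that, in the contamination model, a
termwise bound on this ratio already gives the nonasymptotic theorem for all
$\beta$ and $\gamma$.

\medskip\noindent\textbf{Identity testing.}
For $\gamma=1$, Type~2 detection is identity testing. Its sample complexity at
high confidence is studied in \cite{DGPP,HM}, and recently for all reference
distributions and distances by Zhang~\cite{Zhang}. The general lower bounds in
\cite{DGPP,Zhang} hold up to constant factors and use Poissonization together
with Hellinger distance or relative entropy.

\section{\uppercase{Conclusions}}

Universal backdoor detection fails on large alphabets because a randomly
supported backdoor makes no dataset much less likely than it is without an attack.
Whichever answer a detector gives on a dataset, it therefore pays nearly the clean
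probability of that dataset in one of its two errors. Summing over datasets gives
the theorem of Pichler et al.

\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P_0$ be uniform on a finite set $\XX_0\subseteq\XX$ of $K$ symbols, and put
$m=\lfloor\beta K\rfloor$. It suffices to show that
\begin{equation}\label{eq:goal}
  L(m-N)\le N^2 .
\end{equation}
Indeed, for finite $\XX$ we take $\XX_0=\XX$, and $m\ge\beta|\XX|-1$ turns
\eqref{eq:goal} into \eqref{eq:square}. For infinite $\XX$ and $\beta>0$, letting
$K\to\infty$ forces $L=0$. Since $L\ge0$, we may assume $m>N$ in proving
\eqref{eq:goal}.

Choose $S$ uniformly among the $m$-element subsets of $\XX_0$, and let $P_b$ be
uniform on $S$. This attack is always allowed, because
$P_b(S)-P_0(S)=1-m/K\ge1-\beta$. Put $q=(m-N)/K\in(0,1)$. A list of $k\le N$
symbols of $\XX_0$, taking $d$ different values, lies in $S$ with probability
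\begin{equation}\label{eq:incl}
  \prod_{i=0}^{d-1}\frac{m-i}{K-i}\ge q^d\ge q^k .
\end{equation}
Multiplying out the following product and applying \eqref{eq:incl} to each term,
we obtain for every $\xx\in\XX_0^N$
\begin{equation}\label{eq:key}
  \Exp\,P_1^N(\xx)
  =\Exp\prod_{n=1}^N\Big(\frac{1-\gamma}K+\frac\gamma m\mathbf 1\{x_n\in S\}\Big)
  \ge\Big(\frac{1-\gamma}K+\frac\gamma m\,q\Big)^N
  =c\,P_0^N(\xx),
\end{equation}
where $c=(1-\gamma N/m)^N\le1$.

Let $a(\xx)=\Pr\{g(\xx,P_0)=0\}$, which does not depend on $S$. Averaging
\eqref{eq:def} over $S$ gives
\begin{equation}\label{eq:risk}
  2\alpha\ge\sum_{\xx}\Big[\big(1-a(\xx)\big)P_0^N(\xx)+a(\xx)\,\Exp\,P_1^N(\xx)\Big]
  \ge\sum_{\xx}c\,P_0^N(\xx)=c .
\end{equation}
As $\gamma\le1$, it follows that
\[
  L\le\log\frac1c\le N\log\Big(1+\frac N{m-N}\Big)\le\frac{N^2}{m-N},
\]
which is \eqref{eq:goal}.
\end{proof}

\section{Additional Results}\label{sec:additional}

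Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
Suppose that $P_0$ has no point masses. Following \cite{Gretton,Pichler}, let
$P_b$ be the empirical distribution of independent $Y_1,\dots,Y_m\sim P_0$, where
$m>N$. Its support is finite, so $\TV(P_0,P_b)=1$. Now $P_1$ is the average of the
$m$ independent random measures $(1-\gamma)P_0+\gamma\delta_{Y_i}$, each with mean
$P_0$. Hence $P_1^N$ is an average of $m^N$ product measures. At least $(m-N)^N$
of these involve $N$ different indices and so have mean $P_0^N$. Therefore
$\Exp\,P_1^N\ge(1-N/m)^NP_0^N$ as measures. Using \eqref{eq:risk} with integrals
in place of sums, we get $2\alpha\ge(1-N/m)^N$, which tends to $1$ as
$m\to\infty$.

Suppose instead that every distribution on $\XX$ has a point mass. Given $P_0$,
let $T$ be the countable set $\{x:P_0(\{x\})>0\}$. Then $P_0(T)=1$, since
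otherwise $P_0$ conditioned on $\XX\setminus T$ would have no point mass. If
$\TV(P_0,P_b)=1$, the two distributions have no point mass in common, so
$P_b(T)=0$. Consider the detector that outputs $1$ exactly when some sample lies
outside $T$. It never errs on clean data, and it errs with probability
$(1-\gamma)^N$ on backdoored data.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Use the notation of Appendix~\ref{sec:proofs} with $\XX_0=\XX$. Again we may
assume $m>N$. For $0\le i<N$ we have
$1-\frac im=(1+\frac i{m-i})^{-1}\ge e^{-i/(m-N)}$. The probability in
\eqref{eq:incl} is thus at least
\[
  \prod_{i=0}^{k-1}\frac{m-i}K\ge\Big(\frac mK\Big)^k e^{-\binom k2/(m-N)} .
\]
Inserting this into the expansion of the product in \eqref{eq:key} gives
\[
  \frac{\Exp\,P_1^N(\xx)}{P_0^N(\xx)}
  \ge\sum_{k=0}^N\binom Nk\gamma^k(1-\gamma)^{N-k}\,e^{-\binom k2/(m-N)}
  \ge e^{-\gamma^2\binom N2/(m-N)} .
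\]
The last step is Jensen's inequality, since a binomial variable $B$ with
parameters $N$ and $\gamma$ has $\Exp\binom B2=\gamma^2\binom N2$. Apply
\eqref{eq:risk} with the right-hand side as $c$, and take logarithms.
\end{proof}

\end{document}
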